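# Minimax Regression Quantiles: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

Working paper, January 2027

## Abstract

A short proof is given of the consistency and asymptotic normality of Bache's minimax quantile regression estimator, for linear and nonlinear models. One inequality bounds the discontinuous deviance below by a difference of check losses. The only probabilistic results then needed are the law of large numbers, the central limit theorem and Hoeffding's lemma. The original statements omit regularity conditions, and two examples show that they are false as printed. Consistency is proved here for a model that is continuous, dominated and identified on a compact set. Normality is proved under Bache's further conditions, with the moment bound on the gradient made locally uniform and the density at the quantile read as a derivative. For a linear model with a convex parameter set, the estimator is shown to coincide with the usual regression quantile.

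**Keywords:** Quantile regression, minimax estimation, check loss, asymptotic normality

**JEL Classifications:** C13, C21

## 1. Introduction

The regression quantiles of Koenker and Bassett (1978) minimise a sum of check losses. For linear models, convexity makes their asymptotic theory short (Hjort and Pollard, 1993). Nonlinear models are treated by, among others, Oberhofer and Haupt (2016). Building on Li (1996), Bache (2010) proposed to take instead the minimax of an antisymmetric 'deviance'. His main result is that this estimator is consistent and has the familiar normal limit.

Bache's is the only earlier proof of which I am aware. It obtains consistency from Vapnik–Červonenkis theory. For normality, it argues that the minimax nearly solves a discontinuous estimating equation, obtains stochastic equicontinuity from Donsker preservation results, and applies a theorem of Pakes and Pollard (1989).

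The proof below needs none of these steps. By antisymmetry, a *lower* bound on the deviance against *one* comparison point is enough to locate the minimax, and the check loss supplies such a bound that is Lipschitz in the fitted values. Comparing with the true parameter gives consistency. Comparing with the anticipated linear approximation of the estimator gives the rate and the limit law together.

The remaining ideas are classical. The use of antisymmetry comes from Li and Bache, and the covering argument from Wald (1949). Expanding a Lipschitz criterion and comparing with the minimiser of the resulting quadratic is standard for M-estimators; see Pollard (1985) and van der Vaart (1998, Theorem 5.23). The expansion needed here is proved in full, by a short form of Kolmogorov's chaining.

One qualification is needed. Bache's theorems cannot be proved exactly as printed, since Section 5 gives a counterexample to each. For consistency, I assume continuity, domination and identification on the closure of the parameter set. For normality, I also make his moment condition on the gradient locally uniform and read the density at the quantile as a derivative. His proof uses both of these without stating them. The conclusions are unchanged. A remark in Section 3 shows that the two global properties asserted in his consistency proof may be assumed in place of continuity and identification.

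## 2. Some Notation

The observations $s_i=(y_i,x_i)$, $i=1,\dots,n$, are independent copies of $(Y,X)$, and $\mathbb P_n$ denotes the sample average. Let $F_x$ be the distribution function of $Y$ given $X=x$, and fix $\tau\in(0,1)$. A number $c$ is a $\tau$-quantile of $F_x$ if $F_x(c-)\le\tau\le F_x(c)$.

The parameter set $\Theta_0$ has compact closure $\Theta$ in a metric $d$. The model $\mu_x^\theta=\mu(x,\theta)$, $\theta\in\Theta$, is jointly measurable. At the true value $\theta_0\in\Theta_0$, the number $\mu_x:=\mu_x^{\theta_0}$ is a $\tau$-quantile of $F_x$. Probability spaces are taken complete, so suprema over Borel subsets of $\Theta$ are measurable. 'With high probability' means with probability tending to one.

Put $\bar\mu_x(\theta,\vartheta)=(\mu_x^\theta+\mu_x^\vartheta)/2$. The deviance is

$$
D_n(\theta,\vartheta)=\mathbb P_n\Big[(\mu_x^\vartheta-\mu_x^\theta)\big(\tau-1\{y\le\bar\mu_x(\theta,\vartheta)\}\big)\Big]=-D_n(\vartheta,\theta).
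$$

A *minimax estimator with tolerance* $\eta_n\ge0$ is a measurable $\hat\theta_n\in\Theta_0$ such that

$$
\sup_{\vartheta\in\Theta_0}D_n(\hat\theta_n,\vartheta)\le\inf_{\theta\in\Theta_0}\sup_{\vartheta\in\Theta_0}D_n(\theta,\vartheta)+\eta_n. \tag{1}
$$

Bache's estimator is the case $\eta_n=0$.

The check loss $\rho(u)=\max\{\tau u,(\tau-1)u\}$ is 1-Lipschitz. Integrating its derivative and using Fubini's theorem gives

$$
\mathbb E[\rho(Y-c)-\rho(Y-\mu_x)\mid X=x]=\int_{\mu_x}^{c}(F_x(u)-\tau)\,du. \tag{2}
$$

This is nonnegative, and it vanishes exactly when $c$ is a $\tau$-quantile of $F_x$.

## 3. The Check Loss and the Minimax Criterion

Define

$$
L_n(\theta,\vartheta)=\mathbb P_n\,\rho\big(y-\bar\mu_x(\theta,\vartheta)\big),\qquad
B_n(\theta,\vartheta)=2\big[L_n(\theta,\vartheta)-L_n(\vartheta,\vartheta)\big].
$$

The following deterministic lemma contains all that the two theorems need about the deviance and its minimax.

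**Lemma. A minorant and a comparison:** We have $D_n\ge B_n$. Moreover, for every $t\in\Theta_0$,

$$
D_n(\hat\theta_n,t)\le\eta_n-\inf_{\theta\in\Theta_0}D_n(\theta,t). \tag{3}
$$

*Proof:* For real $y,a,c$ we have $\rho(y-a)\ge(y-a)(\tau-1\{y\le c\})$, with equality when $a=c$. Hence

$$
\rho(y-c)-\rho(y-a)\le(a-c)(\tau-1\{y\le c\}).
$$

Take $a=\mu_x^\vartheta$ and $c=\bar\mu_x(\theta,\vartheta)$, multiply by two and average. This gives $B_n\le D_n$. Next, (1) gives $D_n(\hat\theta_n,t)\le\eta_n+\sup_{\theta\in\Theta_0} D_n(t,\theta)$, which is (3) by antisymmetry. □

For consistency we make two assumptions.

**(a1)** For each $\theta\in\Theta$, the function $\mu(X,\cdot)$ is almost surely continuous at $\theta$. The envelope $A(X)=\sup_\theta|\mu_X^\theta-\mu_X|$ is integrable.

**(a2)** For each $\theta\in\Theta\setminus\{\theta_0\}$, with positive probability $\bar\mu_X(\theta,\theta_0)$ is not a $\tau$-quantile of $F_X$.

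For continuous $F_x$, (a2) says that $\mathbb E D_n(\theta_0,\theta)<0$. This is Bache's observation (i), extended to the closure of $\Theta_0$. When the conditional quantiles are unique, (a2) only asks that $P(\mu_X^\theta\ne\mu_X)>0$. At any given $\theta$, that follows from his condition (i1), which is $P(Y\le\mu_X^\theta)\ne P(Y\le\mu_X)=\tau$. His condition (i2) is always met by $\vartheta=\theta_0$ and can be omitted.

**Theorem 1. Consistency:** Under (a1) and (a2), if $\eta_n=o_p(1)$, then $\hat\theta_n\xrightarrow{p}\theta_0$.

*Proof:* Write $B_n(\theta,\theta_0)=\mathbb P_nb_\theta$, where

$$
b_\theta(s)=2\big[\rho(y-\bar\mu_x(\theta,\theta_0))-\rho(y-\mu_x)\big],\qquad |b_\theta(s)|\le A(x).
$$

By (a1), $\beta(\theta)=\mathbb Eb_\theta$ is continuous. By (2) and (a2), it is zero at $\theta_0$ and positive elsewhere.

Fix $\varepsilon>0$. By dominated convergence, each $\theta$ lies in an open ball $U$ with $\mathbb E\inf_{\vartheta\in U}b_\vartheta>\beta(\theta)-\varepsilon$. Cover a compact set $T\subseteq\Theta$ by finitely many such balls with centres in $T$, and apply the law of large numbers to each infimum. As $\varepsilon$ is arbitrary,

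$$
\liminf_{n\to\infty}\ \inf_{\theta\in T}B_n(\theta,\theta_0)\ge\min_T\beta\quad\text{a.s.} \tag{4}
$$

With $T=\Theta$, (4) and the Lemma give $B_n(\hat\theta_n,\theta_0)\le o_p(1)$. With $T=\{\theta:d(\theta,\theta_0)\ge\delta\}$, the right side of (4) is positive. So for every $\delta>0$, with high probability $\hat\theta_n$ lies outside this set. □

**Theorem 2. Asymptotic normality:** Let $\Theta\subset\mathbb R^p$, with the Euclidean metric. Assume (a1), (a2) and the following.

(i) Each $F_x$ has a density bounded by a constant $M$, and is differentiable at $\mu_x$ with derivative $f_x>0$.

(ii) Each $\mu(x,\cdot)$ is differentiable at $\theta_0$ with gradient $\dot\mu_x$, and $V=\mathbb E\,\dot\mu_X\dot\mu_X^\top$ has full rank.

(iii) On a fixed ball around $\theta_0$, $\mu(x,\cdot)$ is Lipschitz with constant $m(x)$, where $\mathbb E\,m(X)^2<\infty$.

(iv) $\theta_0$ is an interior point of $\Theta_0$.

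Put $\Gamma=\mathbb E f_X\dot\mu_X\dot\mu_X^\top$, $G(s)=\dot\mu_x(\tau-1\{y\le\mu_x\})$ and $G_n=\mathbb P_nG$. If $\eta_n=o_p(1/n)$, then

$$
\sqrt n(\hat\theta_n-\theta_0)=\Gamma^{-1}\sqrt n\,G_n+o_p(1)\xrightarrow{d}\mathcal N\big(0,\ \tau(1-\tau)\Gamma^{-1}V\Gamma^{-1}\big).
$$

For a differentiable model, (iii) is Bache's condition $\mathbb E|\dot\mu(X,\theta)|^2<\infty$ with a supremum over a small ball placed inside the expectation.

*Proof:* Take $\theta_0=0$. By (i)–(iii), $\Gamma$ is finite and its smallest eigenvalue $\lambda$ is positive. Since $F_x(\mu_x)=\tau$, the vector $G$ has mean zero given $X$, and its covariance matrix is $\tau(1-\tau)V$. Put $t_n=\Gamma^{-1}G_n$. By the central limit theorem, $\sqrt n\,t_n$ has the stated limit. It remains to show that $\sqrt n(\hat\theta_n-t_n)\xrightarrow{p}0$.

Write $w=(\theta,\vartheta)\in\mathbb R^{2p}$ and $\bar w=(\theta+\vartheta)/2$. Let $q_n(z)=\frac12z^\top\Gamma z-G_n^\top z$, a quadratic with minimiser $t_n$. We claim that for every $\gamma>0$ there is a $\delta>0$ such that, with high probability,

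$$
|L_n(w)-L_n(0)-q_n(\bar w)|\le\gamma\,(|w|^2+1/n)\quad\text{for all }|\theta|,|\vartheta|\le\delta. \tag{5}
$$

*Step 1: The claim implies the theorem.* Fix $0<\gamma\le\lambda/32$ and the corresponding $\delta$. The statements in this step hold with high probability. We have $t_n\in\Theta_0$, $|t_n|\le\delta$ and, by Theorem 1, $|\hat\theta_n|\le\delta$.

For $|\theta|\le\delta$, apply (5) at $(\theta,t_n)$ and $(t_n,t_n)$, and then use $|\theta|^2\le2|\theta-t_n|^2+2|t_n|^2$:

$$
\begin{aligned}
D_n(\theta,t_n)\ge B_n(\theta,t_n)&\ge\tfrac\lambda4|\theta-t_n|^2-2\gamma\big(|\theta|^2+3|t_n|^2+2/n\big)\\
&\ge\tfrac\lambda8|\theta-t_n|^2-10\gamma\big(|t_n|^2+1/n\big).
\end{aligned}\tag{6}
$$

For all $|\theta|\ge\delta$, the Lipschitz property of $\rho$, (iii) and (4) give

$$
D_n(\theta,t_n)\ge B_n(\theta,t_n)\ge B_n(\theta,0)-3|t_n|\,\mathbb P_nm>0. \tag{7}
$$

Thus $\inf_\theta D_n(\theta,t_n)\ge-10\gamma(|t_n|^2+1/n)$. Take $t=t_n$ in (3), and bound its left side by (6):

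$$
\tfrac\lambda8\,n|\hat\theta_n-t_n|^2\le n\eta_n+20\gamma\,(n|t_n|^2+1).
$$

Since $n|t_n|^2=O_p(1)$ and $\gamma$ is arbitrarily small, the theorem follows.

*Step 2: The conditional mean in (5).* The claim is local. In proving it, we may therefore compose $\mu(x,\cdot)$ with the projection onto a small closed ball around $0$, and so assume that it is $m(x)$-Lipschitz on all of $\mathbb R^p$. Define

$$
r(s,w)=\rho(y-\bar\mu_x(w))-\rho(y-\mu_x)+G(s)^\top\bar w,
$$

and let $\bar r(x,w)$ be its mean given $X=x$. Both are $2m(x)$-Lipschitz in $w$ and vanish at $w=0$. The left side of (5) is $|\mathbb P_nr(\cdot,w)-\frac12\bar w^\top\Gamma\bar w|$.

By (2), $\bar r(x,w)=\int_{\mu_x}^{\bar\mu_x(w)}(F_x(u)-\tau)\,du$. So by (i)–(iii),

$$
\kappa_\delta(x)=\sup_{0<|w|\le2\delta}\frac{|\bar r(x,w)-\frac12f_x(\dot\mu_x^\top\bar w)^2|}{|w|^2}
$$

is at most $Mm(x)^2$ and tends to zero with $\delta$. Choose $\delta$, smaller than the radius of the ball, with $\mathbb E\kappa_\delta<\gamma/2$. The law of large numbers for $\kappa_\delta$ and for $f_x\dot\mu_x\dot\mu_x^\top$ gives, with high probability,

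$$
\big|\mathbb P_n\bar r(\cdot,w)-\tfrac12\bar w^\top\Gamma\bar w\big|\le\tfrac\gamma2|w|^2\quad\text{for all }|w|\le2\delta. \tag{8}
$$

*Step 3: The fluctuation in (5).* Put

$$
Z_n(v)=\sum_{i=1}^n\big[r(s_i,v/\sqrt n)-\bar r(x_i,v/\sqrt n)\big].
$$

Since $\mathbb P_n(r-\bar r)(\cdot,w)=Z_n(\sqrt n\,w)/n$, the claim follows from (8) once we show that

$$
\sup_{v\in\mathbb R^{2p}}\frac{|Z_n(v)|}{1+|v|^2}\xrightarrow{p}0. \tag{9}
$$

Let $T_0=\{0\}$. For $j\ge1$, let $T_j=2^{-j}\mathbb Z^{2p}\cap[-2^j,2^j]^{2p}$ and

$$
\Delta_{nj}=\max_{a,b\in T_j,\ a\ne b}\frac{|Z_n(a)-Z_n(b)|}{|a-b|}.
$$

Let $v_j$ be a point of $T_j$ nearest to $v$. Considering $|v|\le2^j$ and $|v|>2^j$ separately shows that $|v-v_j|\le\sqrt{2p}\,2^{-j}(1+|v|^2)$. The grids are nested, $Z_n$ is continuous and $Z_n(0)=0$. Therefore

$$
|Z_n(v)|\le\sum_{j\ge1}\Delta_{nj}|v_j-v_{j-1}|\le3\sqrt{2p}\,(1+|v|^2)\sum_{j\ge1}2^{-j}\Delta_{nj}. \tag{10}
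$$

We show by dominated convergence that the last series tends to zero in mean.

First, $y\ne\mu_x$ almost surely, and then $r(s,w)=o(|w|)$ by the chain rule. For fixed $v$, the variable $n\,r(s,v/\sqrt n)^2$ thus tends to zero, and it is at most $4m(x)^2|v|^2$. Hence

$$
\mathbb EZ_n(v)^2\le n\,\mathbb E\,r(s_1,v/\sqrt n)^2\to0.
$$

As $T_j$ is finite, $\mathbb E\Delta_{nj}\to0$ for each $j$.

Second, Hoeffding's (1963) lemma states that a centred variable $\xi$ with $|\xi|\le c$ satisfies $\mathbb Ee^{h\xi}\le e^{h^2c^2/2}$ for all real $h$. Given $x_1,\dots,x_n$, each quotient $(Z_n(a)-Z_n(b))/|a-b|$ is a sum of independent centred terms, the $i$th bounded by $4m(x_i)/\sqrt n$. Bounding a maximum by a sum and using Jensen's inequality gives

$$
\exp\big(\mathbb E[\Delta_{nj}\mid x_1,\dots,x_n]\big)\le2|T_j|^2\exp(8\,\mathbb P_nm^2).
$$

Since $|T_j|=(2\cdot4^j+1)^{2p}$, it follows that

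$$
\mathbb E\Delta_{nj}\le\log(2|T_j|^2)+8\,\mathbb Em^2\le Cj,
$$

with $C$ independent of $n$ and $j$. As $\sum j2^{-j}<\infty$, we get $\sum_j2^{-j}\mathbb E\Delta_{nj}\to0$. By (10), this proves (9). □

**Remark.** Write $D=\mathbb ED_n$. Bache's consistency proof asserts two properties: $D_n\to D$ uniformly on $\Theta_0\times\Theta_0$, almost surely, and $D(\cdot,\theta_0)$ is bounded away from zero outside each neighbourhood of $\theta_0$. These may be assumed in place of (a1) and (a2), with $\mu$ defined only on $\Theta_0$. Theorem 1 then follows at once from (3) with $t=\theta_0$.

Theorem 2 also remains valid, provided $\mathbb EA<\infty$. Apart from consistency, its proof uses (a1) and (a2) only for the positivity of $D_n(\theta,t_n)$ in (7). Now $D(\theta,t)=\mathbb E[(\mu_X^\theta-\mu_X^t)(F_X(\bar\mu_X(\theta,t))-\tau)]$, so

$$
\sup_\theta|D(\theta,t)-D(\theta,0)|\le\mathbb E\big[m|t|+A\min(1,Mm|t|)\big]\to0\quad\text{as }t\to0.
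$$

Together with the two properties, this gives that positivity.

## 4. Example: The linear model

Let $\mu(x,\theta)=x^\top\theta$, with $\Theta_0$ bounded. Suppose that (i) and (iv) hold and that $\mathbb EXX^\top$ is finite and nonsingular. Then (a1), (a2), (ii) and (iii) hold, and Theorem 2 applies with $\dot\mu_x=x$.

Bache suggests that the minimax and the ordinary regression quantile may differ numerically in this model. For a convex parameter set, they can differ only through the choice among tied solutions. The argument is a form of Minty's (1962) device for monotone operators.

**Proposition. Coincidence with regression quantiles:** If $\mu(x,\theta)=x^\top\theta$ and $\Theta_0$ is convex, then in every sample the exact minimax points are precisely the minimisers over $\Theta_0$ of $\ell(\theta)=\mathbb P_n\rho(y-x^\top\theta)$.

*Proof:* Here $B_n(\theta,\vartheta)=2[\ell((\theta+\vartheta)/2)-\ell(\vartheta)]$. Put $R(t)=\sup_{\vartheta\in\Theta_0} D_n(t,\vartheta)$. From $D_n(t,t)=0$, antisymmetry and the Lemma,

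$$
0\le R(t)\le-\inf_{\vartheta\in\Theta_0} B_n(\vartheta,t)\le2\Big[\ell(t)-\inf_{\Theta_0}\ell\Big].
$$

So $\inf R=0$, and every minimiser of $\ell$ is a minimax point.

Conversely, let $R(t)=0$. Then $B_n(t,\vartheta)\le0$, that is, $\ell((t+\vartheta)/2)\le\ell(\vartheta)$, for all $\vartheta\in\Theta_0$. Iteration gives $\ell(t+2^{-j}(\vartheta-t))\le\ell(\vartheta)$. Letting $j\to\infty$ gives $\ell(t)\le\ell(\vartheta)$. □

## 5. Behaviour without the regularity conditions

In both examples, $\tau=1/2$, $\theta_0=0$, and $Y$ is standard normal and independent of $X$. The model has the sign of $\theta$, so Bache's condition (i1) holds. As noted above, (i2) is automatic.

**Consistency can fail.** Let $\Theta_0=[-1,0]\cup(1,2]$. Set $\mu(x,\theta)=\theta$ on the first interval and $\mu(x,\theta)=\theta-1$ on the second. All printed hypotheses of Bache's Theorem 1 hold.

This is the location model on $[-1,1]$ with its parameter relabelled. By the Proposition, for odd $n$ the fitted value is the sample median truncated to $[-1,1]$. Hence $P(\hat\theta_n>1)=1/2$ for all odd $n$. However $\mu$ is extended to $\theta=1$, either (a1) or (a2) fails.

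**A pointwise moment condition does not give the stated limit.** Let $\Theta_0=[-1,1]$ and let $X$ be uniform on $(0,1)$. Choose a smooth, odd, nondecreasing $\phi$ with $\phi'(0)=0$ and $\phi=1$ on $[1,\infty)$. Set

$$
\mu(x,\theta)=\theta+\phi(\theta/x).
$$

The model is bounded and smooth in $\theta$, and $\dot\mu(x,0)=1$. Since $\phi'(\theta/x)=0$ for $x\le|\theta|$, we have $\mathbb E\dot\mu(X,\theta)^2\le C/|\theta|$ for $\theta\ne0$. Here and below, $C$ is a constant that may change between occurrences. All printed hypotheses of Bache's Theorem 2 hold. So do all those of Theorem 2 above, except (iii).

On $\{X\le|\theta|\}$ we have $|\mu(X,\theta)|\ge1$. Thus (2) gives $\beta(\theta)=\mathbb EB_n(\theta,0)\ge c|\theta|$ for some $c>0$. The process $W_n(\theta)=B_n(\theta,0)-\beta(\theta)$ is absolutely continuous and vanishes at zero. Its derivative at $u$ is a centred average of terms bounded by $|\dot\mu(x_i,u)|$, so $\mathbb E|W_n'(u)|\le C(n|u|)^{-1/2}$. Therefore

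$$
|W_n(\theta)|\le K_n|\theta|^{1/3},\qquad K_n=\int_{-1}^1|u|^{-1/3}|W_n'(u)|\,du=O_p(n^{-1/2}).
$$

By Young's inequality, $B_n(\theta,0)\ge\frac c2|\theta|-CK_n^{3/2}$ for all $\theta$. The Lemma with $t=0$ now gives

$$
\tfrac c2|\hat\theta_n|\le\eta_n+2CK_n^{3/2}.
$$

Every minimax estimator with $\eta_n=o_p(1/n)$ is thus $O_p(n^{-3/4})$. So $\sqrt n\,\hat\theta_n\xrightarrow{p}0$, whereas the printed theorem asserts a nondegenerate normal limit.

## 6. Directions for future research

The Proposition uses convexity of the set of fitted values. It is not settled here how far the exact coincidence with ordinary regression quantiles extends to curved models. The Lemma holds for every sample, so an extension to dependent observations would require only versions of (4) and (5), a bound on $\mathbb P_nm$, and a central limit theorem for $G_n$.

## References

Bache, S. H., 2010. Minimax regression quantiles. CREATES Research Paper 2010-54, Aarhus University.

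Hjort, N. L., Pollard, D., 1993. Asymptotics for minimisers of convex processes. Preprint, arXiv:1107.3806.

Hoeffding, W., 1963. Probability inequalities for sums of bounded random variables. Journal of the American Statistical Association 58, 13–30.

Koenker, R., Bassett, G., 1978. Regression quantiles. Econometrica 46, 33–50.

Li, B., 1996. A minimax approach to consistency and efficiency for estimating equations. The Annals of Statistics 24, 1283–1297.

Minty, G. J., 1962. Monotone (nonlinear) operators in Hilbert space. Duke Mathematical Journal 29, 341–346.

Oberhofer, W., Haupt, H., 2016. Asymptotic theory for nonlinear quantile regression under weak dependence. Econometric Theory 32, 686–713.

Pakes, A., Pollard, D., 1989. Simulation and the asymptotics of optimization estimators. Econometrica 57, 1027–1057.

Pollard, D., 1985. New ways to prove central limit theorems. Econometric Theory 1, 295–313.

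van der Vaart, A. W., 1998. Asymptotic Statistics. Cambridge University Press.

Wald, A., 1949. Note on the consistency of the maximum likelihood estimate. The Annals of Mathematical Statistics 20, 595–601.
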